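# A sharp dimension bound for the failure of strong Karush-Kuhn-Tucker conditions in generically perturbed multiobjective programs on separable Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a program with $m\ge2$ objectives on a separable Banach space. The objective vector $f$ is replaced by $Af$, where $A$ is an invertible matrix, and the right-hand side $b$ of the inequality constraints is allowed to vary. Suppose that the data are of class $C^{1,\rho-1}$ with $1<\rho\le2$, that there is no set constraint, and that the equality constraints, if any, have a surjective derivative. We prove that, for almost every $(A,b)$, the values of the local Pareto minima at which the strong Karush-Kuhn-Tucker conditions fail form a set of Hausdorff dimension at most $m-\rho$. No qualification is imposed on the inequality constraints or on the objectives. A version for convexificators with remainder $O(t^\rho)$ along rays allows set constraints and discontinuous inequality constraints. It requires objectives that are continuous along rays and the usual closedness hypothesis. The bound $m-\rho$ is best possible. The proof rests on an estimate of Kakeya type.

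## 1 Introduction

A multiplier rule for a multiobjective problem takes every objective into account only when all the multipliers of the objectives are positive. Such strong Karush-Kuhn-Tucker (KKT) conditions were obtained by Maeda [16] for differentiable problems. Luu [15] obtained them in Banach spaces, for possibly discontinuous constraints, by means of the convexificators of Jeyakumar and Luc [11]. The weakest qualifications for smooth problems are studied in [8, 21]. The qualifications used in [15, 16] involve the objectives as well as the constraints, and they must hold at the unknown solution. This raises the question of how much of the Pareto front is lost if they are not assumed.

For one objective and inequality constraints, Clarke [3] showed that no qualification is needed at almost every right-hand side. In finite dimensions there are further genericity theorems for smooth [19], convex [5] and semialgebraic [2] problems. With $m$ objectives, positivity of the multipliers cannot be expected everywhere. In the picture proposed by Smale [18], the Pareto set of a generic smooth map has dimension $m-1$, and a multiplier vanishes along its boundary, of dimension $m-2$ (see also [7, 14]). The genericity in this picture comes from transversality, and hence from Sard's theorem. That theorem is false on Hilbert space, even for polynomials [12, 13].

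In this paper we show that the bound $m-2$ nevertheless holds for the objective values in every separable Banach space. We perturb only the right-hand side $b$ of the inequalities and the ordering cone, the latter by passing from $f$ to $Af$. Let the data be of class $C^{1,\rho-1}$, $1<\rho\le2$, with no set constraint and with equality constraints whose derivative is surjective. Then, for almost every $(A,b)$, the strong KKT conditions hold at every local weak Pareto minimum whose value lies outside a set of dimension at most $m-\rho$ (Theorem 5.2). The same exceptional set serves for convexificators with remainder $O(t^\rho)$ along rays, under the radial continuity requirements of Assumption 4.1 and the closedness hypothesis of [15] (Theorem 5.1).

The bound cannot be improved for any $m$ or $\rho$. Moreover, the full matrix perturbation cannot be replaced by the standard one-parameter dilation of the ordering cone. For that family, $m\ge3$ and $C^\infty$ data, the dimension can be arbitrarily close to $m-3/2$ (Theorem 6.2).

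The proof starts from the observation that, where positivity fails, an edge of the ordering cone runs for a length $t$ inside a layer of volume $O(t^\rho)$ around the front. The volume bound comes from monotonicity in $b$, as in [3]. We must then show that a thin layer contains few segments in a typical direction, which is a problem of Kakeya type. For convex surfaces, related questions about segments and shadow boundaries were treated in [6, 20]. Our layers surround a Lipschitz graph, and in dimension three this allows a short proof by the $L^2$ argument of Córdoba [4] and the hairbrush argument of Wolff [23]. The much deeper theorem of Wang and Zahl [22] could be used at this point, but is not needed. Higher dimensions are reduced to dimension three by the Marstrand-Mattila projection method [17].

## 2 Notions and definitions

Throughout, $X$ is a separable Banach space with dual $X^*$, $m\ge2$ and $1<\rho\le2$. Inequalities between vectors are understood componentwise. We write $e_1,\dots,e_m$ for the standard basis of $\mathbb R^m$, $\mathbf 1$ for a vector of ones, and $J=\{1,\dots,m\}$. A map is of class $C^{1,\rho-1}$ if its Fréchet derivative is locally Hölder continuous with exponent $\rho-1$.

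Let $f:X\to\mathbb R^m$, $g:X\to\mathbb R^n$, $h:X\to\mathbb R^\ell$ and $C\subseteq X$ be given, where $n=0$ and $\ell=0$ are allowed. For an invertible $m\times m$ matrix $A$ and $b\in\mathbb R^n$, problem $\mathrm{MP}(A,b)$ is
$$\min F(x):=Af(x)\quad\text{subject to}\quad x\in M(b):=\{x\in C: g(x)\le b,\ h(x)=0\}.$$
It amounts to minimizing $f$ with respect to the cone $K=A^{-1}\mathbb R^m_+$, whose edges are spanned by $k_j=A^{-1}e_j$, $j\in J$. "Almost every" always refers to Lebesgue measure.

A point $\bar x\in M(b)$ is a *local weak Pareto minimum* if no $x\in M(b)$ near $\bar x$ satisfies $F(x)<F(\bar x)$. It is a *local Pareto minimum* if no such $x$ satisfies $F(x)\le F(\bar x)$ and $F(x)\ne F(\bar x)$. The second property implies the first. We put $I(\bar x)=\{i:g_i(\bar x)=b_i\}$.

A nonempty weak\* closed set $\partial^*\phi(\bar x)\subseteq X^*$ will be called an *upper convexificator of order $\rho$* of $\phi:X\to\mathbb R$ at $\bar x$ if, for every $v\in X$,
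$$\phi(\bar x+tv)\le\phi(\bar x)+t\sup_{\xi\in\partial^*\phi(\bar x)}\langle\xi,v\rangle+O(t^\rho)\qquad(t\downarrow0).$$
No uniformity in $\bar x$ or $v$ is required. With $o(t)$ in place of $O(t^\rho)$, this is the upper semi-regular convexificator used in [15].

**Example 2.1** For the maximum or the minimum of finitely many $C^{1,\rho-1}$ functions, the derivatives of the active functions form a finite upper convexificator of order $\rho$. The function on $\mathbb R^2$ that equals $1$ when $x_2=x_1^2\neq0$ and $0$ elsewhere is discontinuous, but $\{0\}$ is an upper convexificator of order $2$ for it at every point.

We denote Hausdorff dimension by $\dim$, Hausdorff measure by $\mathcal H^d$ and cardinality by $\#$. The sign $\lesssim$ means an inequality up to a constant factor. Three facts from measure theory will be used.

**(F1)** If $E\subseteq\mathbb R^k$ is compact and $\dim E>d>0$, then $E$ carries a probability measure $\nu$ with $\nu(B(p;r))\lesssim r^d$ for all balls (Frostman's lemma, [17, Theorem 8.8]).

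**(F2)** Let $k\ge1$, and let $\nu$ be a finite measure on a compact set $E\subseteq\mathbb R^{k+1}$ with
$$I_k(\nu):=\iint|p-p'|^{-k}\,d\nu(p)\,d\nu(p')<\infty.$$
Let $\mathrm{pr}_e$ be the orthogonal projection onto $e^\perp$, and let $de$ be the uniform probability on the unit sphere. By [17, Theorem 9.7], almost every projection of $\nu$ has a density $\nu_e$, and $\int\|\nu_e\|_{L^2}^2\,de\lesssim I_k(\nu)$. The Cauchy-Schwarz inequality then gives
$$\nu(E)^2\lesssim I_k(\nu)\int\mathcal H^k(\mathrm{pr}_eE)\,de.\tag{1}$$

**(F3)** If $\omega\mapsto S(\omega)$ has a closed graph and its values lie in a fixed bounded subset of $\mathbb R^k$, then $\dim S(\omega)$ and $\#S(\omega)$ are Borel functions of $\omega$. Indeed, the Hausdorff contents of $S(\omega)$ are upper semicontinuous, and the set of $\omega$ for which $S(\omega)$ has $j$ points at mutual distances at least $\varepsilon$ is closed.

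## 3 Segments lying near a Lipschitz graph

We begin with a discrete estimate for subsets of $\mathbb Z^3$ that resemble graphs.

**Lemma 3.1** *Let $N\ge2$ be an integer and $0<\alpha\le1$. Let $R\subseteq\mathbb Z^3$ be a finite set with at most $\kappa$ points on each line parallel to the third axis. Let the points of $V\subseteq[-1,1]^2$ be at mutual distances at least $1/N$. Suppose that for each $v\in V$ there is $a_v\in\mathbb R^2$ such that*
$$P_v=\{(i,q)\in\mathbb Z\times\mathbb Z^2:\ 0\le i\le N,\ |q-a_v-iv|\le3\}$$
*contains at least $\alpha N$ points of $R$. Then, with an absolute constant,*
$$N\,\#V\lesssim\kappa\,\alpha^{-5}(\log N)^2\,\#R.$$

**Proof** We may assume that $V\neq\emptyset$, so that $\kappa\ge1$ and $\#R\ge1$. Since $\#V\lesssim N^2$, we may also assume that $\alpha N\ge200$.

Each $P_v$ has at most $49$ points with a given first coordinate. If $(i,q)\in P_v\cap P_{v'}$, then $|a_v-a_{v'}+i(v-v')|\le6$. Hence
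$$\#P_v\lesssim N,\qquad \#(P_v\cap P_{v'})\lesssim|v-v'|^{-1}\quad(v\ne v').\tag{2}$$
We shall use the Cauchy-Schwarz inequality for finite sets $Y_v$ in the form
$$\Big(\sum_v\#Y_v\Big)^2\le\#\Big(\bigcup_vY_v\Big)\sum_{v,v'}\#(Y_v\cap Y_{v'}).\tag{3}$$

Fix $v_0\in V$ and $\theta\ge1/N$, and put
$$H=\{v\in V:\ \theta\le|v-v_0|<2\theta,\ P_v\cap P_{v_0}\ne\emptyset\}.$$
We claim that
$$\#H\lesssim\kappa\,\alpha^{-3}\theta N\log N.\tag{4}$$

For $v\in H$, let $i_v$ be the first coordinate of a point of $P_v\cap P_{v_0}$. Every $(i,q)\in P_v$ satisfies
$$|q-a_{v_0}-iv_0-(i-i_v)(v-v_0)|\le9.\tag{5}$$
In particular, $|q-a_{v_0}-iv_0|\le11\theta N$. By the hypothesis on $R$, the union of the $P_v$, $v\in H$, therefore contains $\lesssim\kappa\theta N^2$ points of $R$.

Let $Y_v$ consist of the points of $P_v\cap R$ with $|i-i_v|\ge\alpha N/400$. At most $49(\alpha N/200+1)$ points have been discarded, so $\#Y_v\ge\alpha N/2$.

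Suppose that $Y_v$ and $Y_{v'}$ share a point $(i,q)$. Compare (5) for $v$ and for $v'$, and divide by $i-i_{v'}$. It follows that $v'$ lies within $7200/(\alpha N)$ of the line through $v_0$ and $v$. For $r\ge1/N$, this strip contains $\lesssim rN/\alpha$ points $v'\in V$ with $r\le|v'-v|<2r$. Summing over $r=2^j/N$ and using (2), we get
$$\sum_{v'\in H}\#(Y_v\cap Y_{v'})\lesssim\alpha^{-1}N\log N.$$
Now (3) gives
$$(\alpha N\,\#H)^2\lesssim\kappa\theta N^2\cdot\#H\cdot\alpha^{-1}N\log N,$$
which proves (4).

Summing over $\theta=2^j/N$, we obtain from (2) and (4) that
$$\sum_{v\in V}\#(P_v\cap P_{v_0})\lesssim\kappa\alpha^{-3}N(\log N)^2\qquad(v_0\in V).$$
A second application of (3), this time to the sets $P_v\cap R$, $v\in V$, yields
$$(\alpha N\,\#V)^2\lesssim\#R\cdot\#V\cdot\kappa\alpha^{-3}N(\log N)^2.$$
This is the required estimate. $\square$

The next lemma treats layers of variable thickness.

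**Lemma 3.2** *Let $\beta,\Delta:\mathbb R^2\to\mathbb R$ be $L$-Lipschitz, with $\Delta\ge\delta$ for some $0<\delta\le1/2$. Let $\Omega$ be the set of $(u,\sigma)\in[-1,1]^2$ for which there are $\xi_0\in[-2,2]$ and $z_0\in\mathbb R$ such that*
$$|z_0+\sigma\tau-\beta(\tau,\xi_0+u\tau)|\le\Delta(\tau,\xi_0+u\tau)\qquad(0\le\tau\le1).$$
*Then, with a constant depending only on $L$,*
$$\operatorname{area}(\Omega)\lesssim\big(\log(1/\delta)\big)^8\int_{[-4,4]^2}\Delta.$$

**Proof** Let $D=[0,1]\times[-3,3]$. If $\Delta\ge1$ somewhere on $D$, the integral is bounded below in terms of $L$, and there is nothing to prove. Otherwise $D$ is the union of the sets
$$G_j=\{p\in D:\ 2^{-j}\le\Delta(p)<2^{1-j}\},\qquad 1\le j\le j_0:=\lceil\log_2(1/\delta)\rceil.$$
Choose $(\xi_0,z_0)$ for each $(u,\sigma)\in\Omega$. For some $j$, the point $(\tau,\xi_0+u\tau)$ belongs to $G_j$ for a set of $\tau\in[0,1]$ of measure at least $1/j_0$. Divide $\Omega$ accordingly into sets $\Omega_j$.

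Fix $j$, put $N=2^j$, and let $V$ be a maximal $1/N$-separated subset of $\Omega_j$. The outer measure of $\Omega_j$ is $\lesssim N^{-2}\#V$. Taking integer parts componentwise, define
$$R=\{\lfloor N(p,z)\rfloor:\ p\in G_j,\ |z-\beta(p)|\le2/N\}.$$
As $\beta$ is Lipschitz, $R$ has at most $6+2L$ points on each vertical line. The integral of $\Delta$ over any grid square of side $1/N$ that meets $G_j$ is $\gtrsim N^{-3}$, because $\Delta$ is Lipschitz. Hence
$$\#R\lesssim N^3\int_{[-4,4]^2}\Delta.$$

For $v=(u,\sigma)\in V$, put $a_v=N(\xi_0,z_0)$. Whenever $(\tau,\xi_0+u\tau)\in G_j$, the point $\lfloor N(\tau,\xi_0+u\tau,z_0+\sigma\tau)\rfloor$ lies in $P_v\cap R$. There are at least $N/j_0$ such lattice points. Lemma 3.1 with $\alpha=1/j_0$ gives
$$N^{-2}\#V\lesssim j_0^7\int_{[-4,4]^2}\Delta.$$
It remains to sum over $j$. $\square$

We now pass to an arbitrary dimension. Points of $\mathbb R^{m-1}$ are written $p=(\tau,\zeta)\in\mathbb R\times\mathbb R^{m-2}$.

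**Theorem 3.1** *Let $B\subseteq\mathbb R^{m-1}$ be a closed ball and $B'$ a larger concentric ball. Let $\beta$ and $\Delta_t\ge0$, $0<t\le t_0$, be $L$-Lipschitz functions on $\mathbb R^{m-1}$ such that*
$$\int_{B'}\Delta_t=O(t^\rho)\qquad(t\downarrow0).\tag{6}$$
*For $u\in\mathbb R^{m-2}$ and $\sigma\in\mathbb R$ with $|u|\le1$ and $|\sigma|\le1$, let $E(u,\sigma)$ be the set of $p\in B$ such that*
$$|\beta(p+r(1,u))-\beta(p)-r\sigma|\le\Delta_t(p+r(1,u))\qquad(0<t\le t_0,\ 0\le r\le2t).$$
*Then $\dim E(u,\sigma)\le m-\rho$ for almost every $(u,\sigma)$. If $m=\rho=2$, almost all these sets are finite.*

**Proof** Adding $t^\rho$ to $\Delta_t$, we may assume that $\Delta_t\ge t^\rho$. The set of $(p,u,\sigma)$ with $p\in E(u,\sigma)$ is compact, so the counting functions below are Borel. We consider only small $t$.

Suppose first that $m=2$, so that $u$ is absent. Let $N_t(\sigma)$ be the number of intervals $[it,(i+1)t]$, $i\in\mathbb Z$, that meet $E(\sigma)$. If the $i$-th interval does so, then some affine function of slope $\sigma$ differs from $\beta$ by at most $\Delta_t$ on $I_i=[(i+1)t,(i+2)t]$. Integrate the difference over the two halves of $I_i$ and subtract. This confines $\sigma$ to an interval of length $8t^{-2}\int_{I_i}\Delta_t$. Thus $\int N_t(\sigma)\,d\sigma\lesssim t^{\rho-2}$. By Fatou's lemma, $\liminf_{t\downarrow0}t^{2-\rho}N_t(\sigma)<\infty$ for almost every $\sigma$. For these $\sigma$ we have $\mathcal H^{2-\rho}(E(\sigma))<\infty$, which gives both assertions.

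Now let $m\ge3$. Fix a unit vector $e\in\mathbb R^{m-2}$, and write $u=u_1e+u'$ with $u'\perp e$. For $a\in e^\perp$, consider the plane
$$\Pi(u',a)=\{(\tau,\ \xi e+a+\tau u'):\ \tau,\xi\in\mathbb R\},$$
with coordinates $(\tau,\xi)$. The vector $(1,u)$ is parallel to this plane and has coordinates $(1,u_1)$. Let $N_t(u,\sigma,e,a)$ be the number of squares $[it,(i+1)t]\times[jt,(j+1)t]$ of the plane that meet $E(u,\sigma)$, and put
$$\Gamma_t(u,\sigma)=\int\!\!\int_{e^\perp}N_t(u,\sigma,e,a)\,da\,de.$$
For $m=3$, the inner integral is evaluation at $a=0$.

*An upper bound for $\Gamma_t$.* Fix $e,u',a$ and one square. A segment $p+[0,2t](1,u)$ that starts in this square crosses the strip $(i+1)t\le\tau\le(i+2)t$, and it enters the strip with $|\xi-jt|\le2t$. Restrict $\beta$ and $\Delta_t$ to the plane, move the origin to $((i+1)t,jt)$, and divide both arguments and values by $t$. The resulting functions are $2L$-Lipschitz, and Lemma 3.2 applies with $\delta=t^{\rho-1}$. Hence the pairs $(u_1,\sigma)$ for which the square meets $E(u,\sigma)$ form a set of measure
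$$\lesssim|\log t|^8\,t^{-3}\int_{S^*}\Delta_t\,d\tau\,d\xi,$$
where $S^*$ is the square of side $8t$ centered at the new origin.

Only squares that meet $B$ contribute. The corresponding $S^*$ lie in $B'$ and have bounded overlap. We sum over the squares and integrate in $a$, noting that $(\tau,\xi,a)$ are volume-preserving coordinates on $\mathbb R^{m-1}$. We then integrate in $u'$ and $e$. By (6),
$$\iint\Gamma_t(u,\sigma)\,du\,d\sigma\lesssim|\log t|^8\,t^{\rho-3}.\tag{7}$$

*A lower bound for $\Gamma_t$.* Let $d>m-\rho$, and suppose that $E=E(u,\sigma)$ has dimension greater than $d$. Take $\nu$ as in (F1). In this part of the proof, constants may depend on $(u,\sigma)$ and $d$, but not on $t$. Put $\pi(\tau,\zeta)=\zeta-\tau u$. A point $p$ belongs to $\Pi(u',a)$ exactly when $\mathrm{pr}_e\pi(p)=a$.

Let $Q$ run over the closed grid cubes of side $t$ in $\mathbb R^{m-1}$. Each square counted by $N_t$ meets a bounded number of these cubes, so
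$$\Gamma_t(u,\sigma)\gtrsim\sum_Q\int\mathcal H^{m-3}\big(\mathrm{pr}_e\pi(E\cap Q)\big)\,de.\tag{8}$$
We claim that the term corresponding to $Q$ is $\gtrsim\nu(Q)\,t^{m-3-d}$. For $m=3$ this follows from $\nu(Q)\lesssim t^d$.

Let $m\ge4$. For $p\in Q$ and $0<r\lesssim t$, the set $\{p'\in Q:|\pi p'-\pi p|\le r\}$ can be covered by $\lesssim t/r$ balls of radius $r$. Its $\nu$-measure is therefore $\lesssim tr^{d-1}$. Since $d>m-2$, summation over dyadic values of $r$ gives
$$\int_Q|\pi p-\pi p'|^{3-m}\,d\nu(p')\lesssim t^{d+3-m}.$$
Thus the image of $\nu|_Q$ under $\pi$ has energy $I_{m-3}\lesssim\nu(Q)t^{d+3-m}$, and the claim follows from (1).

Consequently, (8) yields
$$\liminf_{t\downarrow0}\,t^{d+3-m}\,\Gamma_t(u,\sigma)>0\qquad\text{whenever }\dim E(u,\sigma)>d.$$
By (7), the integral of $t^{d+3-m}\Gamma_t$ is $\lesssim|\log t|^8t^{d-(m-\rho)}$, which tends to zero. Fatou's lemma shows that $\dim E(u,\sigma)\le d$ almost everywhere. Letting $d$ decrease to $m-\rho$ along a sequence completes the proof. $\square$

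## 4 Karush-Kuhn-Tucker necessary conditions for almost all parameters

Let $\bar x\in M(b)$ and $s\in J$. Consider a map $\gamma:[0,t_0]\to C$, $t_0>0$, such that $\gamma(0)=\bar x$, $\gamma$ is continuous at $0$, and $f\circ\gamma$ is continuous. We call $\gamma$ a *critical arc* at $\bar x$, with index $s$, if it solves the following system as $t\downarrow0$:
$$\begin{aligned}
F_s(\gamma(t))&\le F_s(\bar x)-t+O(t^\rho),\\
F_k(\gamma(t))&\le F_k(\bar x)+O(t^\rho)&&(k\in J,\ k\ne s),\\
g_i(\gamma(t))&\le b_i+O(t^\rho)&&(1\le i\le n),\\
h(\gamma(t))&=0.
\end{aligned}\tag{9}$$
Define
$$Z_\rho(A,b)=\{f(\bar x):\ \bar x\text{ is a local weak Pareto minimum of }\mathrm{MP}(A,b)\text{ with a critical arc}\}.$$
Thus (9) is inconsistent, for every $s$, at each local weak Pareto minimum whose value is not in $Z_\rho(A,b)$. Our main estimate requires no hypothesis on the data.

**Theorem 4.1** *Let $X$ be a separable Banach space, $m\ge2$ and $1<\rho\le2$. For arbitrary $f,g,h$ and $C$,*
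$$\dim Z_\rho(A,b)\le m-\rho\qquad\text{for almost every }(A,b).$$
*If $m=\rho=2$, then $Z_\rho(A,b)$ is at most countable for almost every $(A,b)$.*

**Proof** *Step 1. Reduction to compact sets.* Fix $s\in J$, a member $U$ of a countable base of $X$, and an integer $N\ge1$. Let $\mathcal Y$ be the closure of
$$\{(f(x),b'):\ x\in U\cap C,\ h(x)=0,\ g(x)\le b'\}\cap[-N,N]^{m+n}.$$
Let $K_s$ be the cone generated by the $k_j$ with $j\ne s$. Denote by $S(A,b)$ the set of $y\in[-N,N]^m$ with the following two properties.

(a) There is no $(y',b')\in\mathcal Y$ with $Ay'<Ay$ and $b'<b$.

(b) For each $r\in[0,1/N]$ there is $(y',b')\in\mathcal Y$ such that
$$b'\le b+Nr^\rho\mathbf 1,\qquad \operatorname{dist}(y-rk_s,\ y'+K_s)\le Nr^\rho.$$

When $n=0$, the conditions on $b'$ are void.

Every $y=f(\bar x)\in Z_\rho(A,b)$ belongs to $S(A,b)$ for some choice of $(s,U,N)$. Indeed, let $\gamma$ be a critical arc with index $s$, and choose $U\ni\bar x$ on which $\bar x$ is weakly Pareto minimal. Then (a) holds, since its inequalities are strict.

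The function $F_s(\bar x)-F_s(\gamma(t))$ is continuous, vanishes at $0$, and is at least $t/2$ for small $t$. For each small $r$, it therefore takes the value $r$ at some $t\le2r$. For this $t$, (9) gives
$$y-rk_s\in f(\gamma(t))+K_s+O(r^\rho),\qquad g(\gamma(t))\le b+O(r^\rho)\mathbf 1.$$
Hence (b) holds when $N$ is large.

There are countably many choices of $(s,U,N)$. It is therefore enough to prove, for a fixed choice, that $\dim S(A,b)\le m-\rho$ almost everywhere, and that $S(A,b)$ is almost everywhere finite when $m=\rho=2$.

*Step 2. Variation of one edge.* Property (a) is closed in $(y,A,b)$. So is (b), because $\mathcal Y$ is compact and the distance to $K_s$ depends continuously on the invertible matrix $A$. By (F3), the set of $(A,b)$ for which the desired conclusion fails is Borel.

Matrix inversion preserves null sets. By Fubini's theorem, we may thus fix linearly independent vectors $k_j$, $j\ne s$, and vary only $(k_s,b)$. We may further restrict $k_s$ to a small neighborhood $\mathcal U$ of an arbitrary vector $\bar k$ that completes the fixed vectors to a basis.

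Let $K_0$ be the cone generated by $K_s$ and $\bar k+\sum_{j\ne s}k_j$. It is pointed and has nonempty interior. If $\mathcal U$ is small, then
$$K_s\subseteq K_0\subseteq K\qquad(k_s\in\mathcal U).$$
An interior vector of $K_0$ is not parallel to $\bar k$. We can therefore choose linear coordinates
$$y=(p,z)=(\tau,\zeta,z)\in\mathbb R\times\mathbb R^{m-2}\times\mathbb R$$
in which $-\bar k=(1,0,0)$ and $(0,0,1)\in\operatorname{int}K_0$. Then $K_0$ is the epigraph of a Lipschitz sublinear function $\varphi$ of $p$. After shrinking $\mathcal U$, we can write
$$-k_s=\kappa\,(1,u,\sigma),\qquad \tfrac12\le\kappa\le2,\quad |u|\le1,\quad |\sigma|\le1.$$

*Step 3. A layer of small volume.* Choose $\bar z$ larger than the last coordinate of every point $y-rk_s$ with $y\in[-N,N]^m$, $0\le r\le1$ and $k_s\in\mathcal U$. Define
$$\beta_b(p)=\min\Big\{\bar z,\ \inf\{z'+\varphi(p-p'):\ ((p',z'),b')\in\mathcal Y,\ b'\le b\}\Big\}.$$
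These functions are finite, have a common Lipschitz constant, and do not depend on $k_s$. They are nonincreasing and lower semicontinuous in $b$.

Let $y\in S(A,b)$, $0<t\le1/(4N)$ and $0\le r\le2t$. Put $\varepsilon=N(4t)^\rho$ and
$$(p,z)=y+r(1,u,\sigma)=y-(r/\kappa)k_s.$$
We claim that, with a constant $c$ depending only on $\varphi$ and the coordinates,
$$\beta_{b+\varepsilon\mathbf 1}(p)-c\,\varepsilon\le z\le\beta_{b-\varepsilon\mathbf 1}(p).\tag{10}$$

The first inequality follows from (b), since $r/\kappa\le4t$ and $K_s\subseteq K_0$. Suppose that the second fails. As $z<\bar z$, there is then $(y',b')\in\mathcal Y$ with $b'<b$ and $(p,z)-y'\in\operatorname{int}K_0$. It follows that
$$y-y'\in(r/\kappa)k_s+\operatorname{int}K_0\subseteq\operatorname{int}K,$$
contrary to (a). This proves (10), and hence
$$|z-\beta_b(p)|\le\Delta_t(p):=\beta_{b-\varepsilon\mathbf 1}(p)-\beta_{b+\varepsilon\mathbf 1}(p)+c\,\varepsilon.\tag{11}$$

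Let $B$ be a closed ball containing the $p$-coordinates of all points of $[-N,N]^m$, and let $B'$ be a larger concentric ball. The Borel function $W(b)=\int_{B'}\beta_b$ is monotone on each line parallel to $\mathbf 1$. By Lebesgue's differentiation theorem and Fubini's theorem,
$$W(b-\varepsilon\mathbf 1)-W(b+\varepsilon\mathbf 1)=O(\varepsilon)$$
for almost every $b$. For these $b$, the functions $\Delta_t$ satisfy (6). When $n=0$, this is immediate.

*Step 4. Conclusion.* Fix such a $b$. The functions $\Delta_t$ are nonnegative and uniformly Lipschitz, so (6) implies that they tend to zero on $B$. Taking $r=0$ in (11), we see that $S(A,b)$ lies on the graph of $\beta_b$. The other values of $r$ show that it lies over the set $E(u,\sigma)$ of Theorem 3.1, formed with $\beta=\beta_b$. Since $\beta_b$ is Lipschitz, that theorem gives the desired conclusion for almost every $(u,\sigma)$, and hence for almost every $k_s\in\mathcal U$. $\square$

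To convert Theorem 4.1 into a multiplier rule, we make the following assumption at a point $\bar x\in M(b)$.

**Assumption 4.1** The functions $F_k$, $k\in J$, and $g_i$, $i\in I(\bar x)$, have upper convexificators of order $\rho$ at $\bar x$. For each $v\in X$, the map $t\mapsto f(\bar x+tv)$ is continuous on some interval $[0,t_0]$ with $t_0>0$, and $\limsup_{t\downarrow0}g_i(\bar x+tv)\le g_i(\bar x)$ for $i\notin I(\bar x)$. The set $T$ is a nonempty closed convex cone such that, for each $v\in T$, we have $\bar x+tv\in C\cap h^{-1}(0)$ for all small $t>0$.

Let $T^0$ denote the polar cone of $T$. Following [15], we form the convex sets
$$H^s_T(\bar x)=\operatorname{co}\partial^*F_s(\bar x)+\sum_{k\ne s}\mathbb R_+\operatorname{co}\partial^*F_k(\bar x)+\sum_{i\in I(\bar x)}\mathbb R_+\operatorname{co}\partial^*g_i(\bar x)+T^0.$$

**Theorem 4.2** *Let $\bar x$ be a local weak Pareto minimum of $\mathrm{MP}(A,b)$ that satisfies Assumption 4.1, and let $f(\bar x)\notin Z_\rho(A,b)$. Then $0$ belongs to the weak\* closure of $H_T^s(\bar x)$ for every $s\in J$.*

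**Proof** Otherwise, the separation theorem gives $v\in X$ such that $\langle\xi,v\rangle\le-1$ for all $\xi\in H^s_T(\bar x)$. All summands except the first are cones. Hence $\langle\cdot,v\rangle\le-1$ on $\partial^*F_s(\bar x)$, and $\langle\cdot,v\rangle\le0$ on the other convexificators and on $T^0$. The bipolar theorem yields $v\in T$. The inactive constraints remain satisfied at $\bar x+tv$ for small $t$. By Assumption 4.1, $\gamma(t)=\bar x+tv$ is therefore a critical arc, a contradiction. $\square$

**Remark 4.1** Separability is used only to choose $U$ from a countable family. For global weak Pareto minima one can take $U=X$, so the results for them hold in every Banach space.

## 5 Strong Karush-Kuhn-Tucker necessary conditions

We now obtain positive multipliers by the summation argument of [15].

**Theorem 5.1** *Let $X$ be a separable Banach space, $m\ge2$ and $1<\rho\le2$. For almost every $(A,b)$ there is a set $Z\subseteq\mathbb R^m$ with $\dim Z\le m-\rho$ that has the following property. Let $\bar x$ be a local weak Pareto minimum of $\mathrm{MP}(A,b)$ with $f(\bar x)\notin Z$. Suppose that Assumption 4.1 holds and that $H_T^s(\bar x)$ is weak\* closed for every $s\in J$. Then there are $\lambda_k>0$, $k\in J$, and $\mu_i\ge0$, $i\in I(\bar x)$, such that*
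$$0\in\sum_{k\in J}\lambda_k\operatorname{co}\partial^*F_k(\bar x)+\sum_{i\in I(\bar x)}\mu_i\operatorname{co}\partial^*g_i(\bar x)+T^0.$$

**Proof** Take $Z=Z_\rho(A,b)$, whose dimension is bounded by Theorem 4.1. By Theorem 4.2 and closedness, $0\in H^s_T(\bar x)$ for every $s$. Add these $m$ inclusions, and use the identity $aD+a'D=(a+a')D$ for convex $D$ and $a,a'\ge0$. Each objective receives a coefficient of at least $1$. $\square$

For smooth data, no closedness hypothesis is needed, and nonlinear equality constraints can be treated.

**Theorem 5.2** *Let $X$ be a separable Banach space, $C=X$, $m\ge2$, and let $f,g,h$ be of class $C^{1,\rho-1}$ with $1<\rho\le2$. If $\ell>0$, suppose that $h'(x)$ is surjective whenever $h(x)=0$. For almost every $(A,b)$ there is a set $Z\subseteq\mathbb R^m$ with $\dim Z\le m-\rho$ such that every local weak Pareto minimum $\bar x$ of $\mathrm{MP}(A,b)$ with $f(\bar x)\notin Z$ satisfies*
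$$\sum_{k\in J}\lambda_kF_k'(\bar x)+\sum_{i\in I(\bar x)}\mu_ig_i'(\bar x)+\sum_{j=1}^{\ell}\eta_jh_j'(\bar x)=0\tag{12}$$
*for some $\lambda_k>0$, $\mu_i\ge0$ and $\eta_j\in\mathbb R$. If $m=\rho=2$, then $Z$ can be taken at most countable.*

**Proof** Again take $Z=Z_\rho(A,b)$, and fix $s\in J$. Suppose that $-F_s'(\bar x)$ is not in the cone generated by the $F_k'(\bar x)$ with $k\ne s$, the $g_i'(\bar x)$ with $i\in I(\bar x)$, and the $\pm h_j'(\bar x)$. By Farkas' lemma, there is $v\in X$ with
$$F_s'(\bar x)v=-1,\quad F_k'(\bar x)v\le0\ \ (k\ne s),\quad g_i'(\bar x)v\le0\ \ (i\in I(\bar x)),\quad h'(\bar x)v=0.$$

Choose an $\ell$-dimensional subspace $X_0$ on which $h'(\bar x)$ is bijective. The implicit function theorem gives a $C^1$ curve $w(t)\in X_0$ with $w(0)=0$ and $h(\bar x+tv+w(t))=0$. Taylor's formula yields $h'(\bar x)w(t)=O(t^\rho)$, so $w(t)=O(t^\rho)$. Thus $\bar x+tv+w(t)$ is a critical arc, which contradicts $f(\bar x)\notin Z$.

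It follows that, for each $s$, (12) holds with $\lambda_s=1$ and the other $\lambda_k\ge0$. Adding these identities completes the proof. $\square$

**Remark 5.1** In Theorem 5.1 the inequality constraints may be discontinuous and the convexificators may be unbounded. The set $Z$ does not depend on the choice of the convexificators or of $T$. The sets $H_T^s(\bar x)$ are automatically closed when the convexificators are finite and $T$ is given by finitely many continuous linear inequalities. Compared with [15], we dispense with the Abadie qualifications, but we require a rate along rays, radial continuity of the objectives, and feasibility for $C$ and $h$ along the directions of $T$.

**Remark 5.2** The theorems bound a set of objective values. They give no information when the whole Pareto front has dimension at most $m-\rho$. For $m\ge3$ and $\rho=2$, we do not know whether $Z$ can be taken of $\sigma$-finite $\mathcal H^{m-2}$ measure.

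## 6 Sharpness of the estimates

In this section the data are differentiable. We call $f(\bar x)$ a *singular value* of $\mathrm{MP}(A,b)$ if $\bar x$ is a global Pareto minimum at which (12) has no solution with all $\lambda_k>0$ and $\mu_i\ge0$.

**Example 6.1** Let $X=\mathbb R^m$, $f(x)=x$, $g(x)=|x|^2$ and $b>0$. For $0\ne\lambda\ge0$, the point $-\sqrt b\,A^T\lambda/|A^T\lambda|$ is the unique minimizer of $\langle\lambda,Ax\rangle$ on $M(b)$, and hence is a Pareto minimum. Its objective multipliers are proportional to $\lambda$. Letting $\lambda$ run over the boundary of $\mathbb R^m_+$, we obtain a set of singular values of dimension $m-2$, for every $A$. Thus the bound is attained when $\rho=2$.

**Example 6.2** Neither parameter can be kept fixed. First take $f(x)=x$, $g(x)=(x_1+\dots+x_m)^2$ and $b=0$. For all $A$ near the identity, every point of the hyperplane $M(0)$ is a singular value.

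Next let $A$ be the identity, let $X=\mathbb R^{m-1}$ without constraints, and take
$$f(x)=(x_1,\dots,x_{m-1},\ -\Psi(x_1)-x_2-\dots-x_{m-1}).$$
Here $\Psi$ is smooth and strictly increasing, with $\Psi'=0$ on a Cantor set of positive measure. Every point is a Pareto minimum, and (12) forces $\lambda_1=\lambda_m\Psi'(x_1)$. In both cases the singular values have dimension $m-1$.

The remaining constructions use the following lemma. Its encoding of binary digits by coordinates of a Hilbert space is in the spirit of [1, 12].

**Lemma 6.1** *Let $\mathcal K\subseteq\mathbb R^m\times\mathbb R^m$ be nonempty and compact, let $y^0\in\mathbb R^m$, and let $K_0$ be a convex cone with nonempty interior. Put*
$$Y=\{y+tw+|t|^\rho y^0:\ (y,w)\in\mathcal K,\ t\in\mathbb R\}.$$
*There is a map $f:\ell^2\times\mathbb R\to\mathbb R^m$ of class $C^{1,\rho-1}$, and of class $C^\infty$ if $\rho=2$, with the following property. If $K=A^{-1}\mathbb R^m_+$ contains $K_0$, and if $(y,w)\in\mathcal K$ satisfies*
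$$0\ne w\in-K,\qquad Y\cap(y-K)=\{y\},$$
*then $y$ is a singular value of the unconstrained problem $\min Af$.*

**Proof** Bisect a cube containing $\mathcal K$ repeatedly, cycling through the $2m$ coordinates. At step $j$, let a digit $\omega_j\in\{0,1\}$ select one closed half, and use the other half if the selected one misses $\mathcal K$. This defines a surjection $\phi:\{0,1\}^{\mathbb N}\to\mathcal K$. With $q=2^{-1/(2m)}$ and a constant $c$, we have $|\phi(\omega)-\phi(\omega')|\le cq^j$ whenever the first $j-1$ digits agree.

For $x\in\ell^2$, let the digits be independent, with $\omega_j=1$ having probability $u_j=\sin^2(jx_j)$. Define
$$\Phi(x)=(\Phi_1(x),\Phi_2(x))=\mathbb E\,\phi(\omega),\qquad P(x)=2c\sum_jq^ju_j(1-u_j).$$
By telescoping, $\phi$ is a constant plus a series whose $j$-th term depends only on $\omega_1,\dots,\omega_j$ and has norm at most $cq^j$. The expectation of this term is affine in each of $u_1,\dots,u_j$, and its $k$-th derivative in $x$ is $O(q^jj^{2k})$, uniformly in $x$. Hence $\Phi$ is of class $C^\infty$, and so is $P$.

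Let $\hat\omega_j$ be a nearest integer to $u_j$. The probability that $\omega_j\ne\hat\omega_j$ is at most $2u_j(1-u_j)$. Therefore $|\Phi(x)-\phi(\hat\omega)|\le P(x)$.

Choose $k^0$ such that the closed unit ball around $k^0$ lies in $K_0$, and put
$$f(x,t)=\Phi_1(x)+t\Phi_2(x)+|t|^\rho y^0+2(1+t^2)P(x)k^0.$$
This map has the required smoothness, and its values lie in $Y+K_0$.

If $(y,w)=\phi(\omega)$, take $x_j=\pi\omega_j/(2j)$. Then $x\in\ell^2$, $f(x,0)=y$ and $\partial_tf(x,0)=w$. Since $K$ is pointed and contains $K_0$, the hypothesis gives $(Y+K_0)\cap(y-K)=\{y\}$. Thus $(x,0)$ is a Pareto minimum. Finally, $\langle\lambda,Aw\rangle<0$ for all $\lambda>0$, so (12) is impossible. $\square$

**Theorem 6.1** *Let $m\ge2$, $1<\rho<2$ and $\varepsilon>0$. There are a $C^{1,\rho-1}$ map $f$ on a separable Hilbert space and a nonempty open set of matrices $A$ for which the singular values of the unconstrained problem $\min Af$ have dimension at least $m-\rho-\varepsilon$.*

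**Proof** Let $Q$ be a large integer, and put
$$D=\lceil(4Q)^{(\rho-1)/(2-\rho)}\rceil\ge4,\qquad N=DQ,\qquad q=\frac1{4N}.$$
Then $D^{-1}\le q^{\rho-1}$, and $\log Q/\log(1/q)\to2-\rho$ as $Q\to\infty$.

Given digits $a_k\in\{0,\dots,N-1\}$, $k\ge1$, let $\bar a_k$ be the residue of $a_k$ modulo $D$. Put $\sigma^{(k)}=\sum_{i<k}\bar a_iD^{-i}$ and
$$\tau=\sum_ka_kq^k,\qquad\sigma=\sum_k\bar a_kD^{-k},\qquad z=\sum_ka_kq^k\big(\sigma^{(k)}+4D^{1-k}\big).$$
Let $(\tau',\sigma',z')$ come from a second digit sequence, and put $\Lambda=17ND$. We claim that
$$z'+\sigma't+\Lambda|t|^\rho>z+\sigma(\tau'+t-\tau)\qquad\text{whenever }\tau'+t>\tau.\tag{13}$$

This is clear if the sequences coincide. Otherwise, let $k$ be the first index at which they differ, and put $a=a_k'-a_k$ and $\delta=D^{1-k}$. For either sequence, the tail $\sum_{i>k}a_iq^i$ is at most $q^k/4$, and
$$0\le\sigma^{(i)}+4D^{1-i}-\sigma^{(k)}\le2\delta\qquad(i>k).$$
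Also $\sigma,\sigma'\in[\sigma^{(k)},\sigma^{(k)}+\delta]$. Hence
$$|\tau'-\tau-aq^k|\le\tfrac14q^k,\qquad|z'-z-\sigma^{(k)}(\tau'-\tau)-4a\delta q^k|\le\tfrac12\delta q^k.$$
Therefore $G=z'-z-\sigma(\tau'-\tau)$ satisfies $|G|\le5N\delta q^k$, and $G\ge2\delta q^k$ if $a>0$.

The difference of the two sides of (13) is $G+(\sigma'-\sigma)t+\Lambda|t|^\rho$. It is positive if $a>0$ and $|t|\le q^k$. In all other cases with $\tau'+t>\tau$, we have $|t|\ge\frac34q^k$. Then
$$|G+(\sigma'-\sigma)t|\le8N\delta|t|\le16ND|t|^\rho,$$
and (13) follows.

Use coordinates $(\tau,\zeta,z)$ on $\mathbb R^m$. Let $y^0=(0,0,\Lambda)$, and let $\mathcal K$ consist of all pairs $\big((\tau,\zeta,z),(1,u,\sigma)\big)$ with $(\tau,\sigma,z)$ as above, $\zeta\in[0,1]^{m-2}$ and $|u|\le1$. Consider the invertible matrices whose edges have the form $-k_j=\kappa_j(1,u_j,\sigma_j)$, where
$$\kappa_j>0,\qquad|u_1|<1,\qquad0<\sigma_1<1,\qquad\sigma_j<0\quad(j\ge2).$$
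They form a nonempty open set. Shrink it so that all the cones $K$ contain one cone $K_0$ with nonempty interior.

Every nonzero vector $(\tau,\zeta,z)$ of $-K$ has $\tau>0$ and $z\le\sigma_1\tau$. By (13), Lemma 6.1 applies to every pair of $\mathcal K$ with $u=u_1$ and $\sigma=\sigma_1$.

Prescribing the residues $\bar a_k$ as the base-$D$ digits of $\sigma_1$ leaves $Q$ choices for each $a_k$. The corresponding $\tau$ form a self-similar Cantor set of dimension $\log Q/\log(1/q)$, while $\zeta$ is free. The singular values thus have dimension at least $m-2+\log Q/\log(1/q)$. This exceeds $m-\rho-\varepsilon$ for large $Q$. $\square$

Finally, consider the matrices $A_\theta=I+\theta\mathbf 1\mathbf 1^T$, which replace $f_k$ by $f_k+\theta\sum_jf_j$. They give the standard dilation of the ordering cone in the theory of proper efficiency (cf. [9]).

**Theorem 6.2** *Let $m\ge3$ and $\varepsilon>0$. There is a $C^\infty$ map $f$ on a separable Hilbert space such that, for almost every $\theta\in(0,1/m)$, the singular values of the unconstrained problem $\min A_\theta f$ have dimension at least $m-3/2-\varepsilon$.*

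**Proof** Put $\sigma=\theta/(1+m\theta)\in(0,1/(2m))$. The cone $-K$ is generated by the vectors $w_j=-e_j+\sigma\mathbf 1$, and $K$ contains $K_0=\mathbb R^m_+$.

Introduce coordinates $(\tau,\zeta,z)$ by $y=-\tau e_1+\zeta+z\mathbf 1$, where $\zeta$ lies in the subspace $\{\zeta_1=0,\ \sum_j\zeta_j=0\}$. Identify this subspace isometrically with $\mathbb R^{m-2}$, and let $\xi$ be the first coordinate of $\zeta$ under this identification. Then
$$w_1=(1,0,\sigma),\qquad w_j=\Big(-\frac1{m-1},\ \zeta^j,\ \sigma-\frac1{m-1}\Big)\quad\text{with }|\zeta^j|\le1\quad(j\ge2).$$

Take $q\in(1/2,1)$ with $\log_4q>-\varepsilon$, and define
$$\psi(\sigma,\xi)=-\sigma^2+c\sum_{j\ge0}(q/4)^j\sin\big(2\pi(4^j\xi+2^j\sigma+\vartheta_j)\big).$$
Choose $c>0$ so small that $\psi_{\sigma\sigma}\le-1$ and $|\psi_\xi|\le1/(2m)$ for all phases $\vartheta_j$.

Hunt's theorem [10] states the following. If $0<a<1<aR$ and the phases $\vartheta_j$ are independent and uniform modulo $1$, then the graph of $\sum_{j\ge0}a^j\cos(2\pi(R^j\xi+\vartheta_j))$ almost surely has dimension $2+\log a/\log R$. Apply it for each $\sigma$, with $a=q/2$, $R=4$ and the phases $2^j\sigma+\vartheta_j$. By (F3) and Fubini's theorem, we can fix the $\vartheta_j$ so that, for almost every $\sigma$, the graph of $\psi_\sigma(\sigma,\cdot)$ over $[0,1]$ has dimension $3/2+\log_4q$.

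Let $y^0=(0,0,1)$, and let $\mathcal K$ consist of the pairs $\big(y(\sigma,\zeta),(1,0,\sigma)\big)$, where
$$y(\sigma,\zeta)=\big(-\psi_\sigma(\sigma,\xi),\ \zeta,\ \psi(\sigma,\xi)-\sigma\psi_\sigma(\sigma,\xi)\big),\qquad0\le\sigma\le\tfrac1{2m},\quad\zeta\in[0,1]^{m-2}.$$
Form $Y$ with $\rho=2$. Fix $\sigma$, and put $G(\tau,\zeta,z)=z-\sigma\tau-\psi(\sigma,\xi)$. At the point of $Y$ with parameters $(\sigma',\zeta,t)$,
$$\begin{aligned}
G&=\psi(\sigma',\xi)+(\sigma-\sigma')\psi_\sigma(\sigma',\xi)-\psi(\sigma,\xi)+(\sigma'-\sigma)t+t^2\\
&\ge\tfrac12(\sigma'-\sigma)^2+(\sigma'-\sigma)t+t^2.
\end{aligned}$$
Thus $G\ge0$ on $Y$, with equality exactly at the points $y(\sigma,\zeta)$.

The function $G$ is constant in the direction $w_1$. For $j\ge2$, its rate of change in the direction $w_j$ is at most
$$\frac{m\sigma-1}{m-1}+\frac1{2m}<0.$$
A point of $Y\cap(y(\sigma,\zeta)-K)$ must therefore have $G=0$ and differ from $y(\sigma,\zeta)$ by a multiple of $w_1$. It then has the same coordinate $\zeta$, so it equals $y(\sigma,\zeta)$.

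By Lemma 6.1, all the points $y(\sigma,\zeta)$ are singular values. Their projection to the coordinates $(\tau,\zeta)$ is the product of the graph of $-\psi_\sigma(\sigma,\cdot)$ with $[0,1]^{m-3}$. For almost every $\sigma$, its dimension is at least $m-3/2-\varepsilon$. $\square$
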